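\documentclass[preprint,1p,12pt]{elsarticle}

\usepackage{amssymb,amsmath}

\newcommand{\adj}{\mathbin{\&}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pe}{\mathbb{P}^{e}}
\newcommand{\Pt}{\mathbb{P}^{\tilde e}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\nt}{\mathrm{not}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{A short proof of the translation theorem for extended multi-adjoint logic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cornejo, Lobo and Medina translate an extended multi-adjoint logic program into a constraint-free one and then, given an involutive negation, into a multi-adjoint normal logic program. Their main theorem says that the stable models of the three programs correspond one-to-one. We prove this theorem, for the same translations, by applying one elementary lemma on least elements twice. The proof uses no fixed point theory and works over any bounded lattice, complete or not. We also observe that the existence theorem which they deduce for continuous constraint-free programs on compact convex sets is false as stated. We prove it under the additional assumptions that the join is continuous and the program has no positive recursion.
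\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Multi-adjoint logic programming, due to Medina, Ojeda-Aciego and Vojt\'a\v{s}~\cite{MOV}, deals with weighted rules whose truth values lie in a lattice. Cornejo, Lobo and Medina added a negation to it, obtaining multi-adjoint normal logic programs (MANLPs)~\cite{CLM18}. They later added constraints and aggregators with order-reversing arguments, obtaining extended multi-adjoint logic programs (EMALPs)~\cite{CLM}. In both cases the meaning of a program is given by its stable models, in the style of Gelfond and Lifschitz~\cite{GL}.

The main result of~\cite{CLM}, which we call the \emph{translation theorem}, says that the last two additions can be simulated. A first translation removes the constraints with the help of a new symbol $p_\bot$. A second one, which needs an involutive negation $\neg$, produces a MANLP with the help of new symbols $\nt_q$. The stable models of each translated program are exactly those of the preceding program, extended by $p_\bot=\bot$ and by $\nt_q=\neg q$, respectively. This is the content of Theorems 18, 19, 23 and 24 and of Corollaries 20 and 25 in~\cite{CLM}.\footnote{Statement numbers refer to the arXiv version.}

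The original proof consists of four arguments. For each translation, one argument compares the reducts rule by rule and transfers leastness in each direction by contradiction, assuming that the new symbols have their intended values. A further argument excludes all other values. Here we leave the new symbols arbitrary and observe that, in both translations, the set of models of the reduct lies between the graph and the epigraph of an order-preserving mapping. The least element of such a set can be read off. This gives both directions, and the values of the new symbols, in a single step.

The translations are those of~\cite{CLM}, which build on the simulations of Janssen et al.~\cite{JSVD} for fuzzy answer set programs. The idea of determining a least solution one block of variables at a time is also old. It appears in Beki\'c's principle~\cite{Bekic}, in the splitting theorem of Lifschitz and Turner~\cite{LT}, and in the algebraic results of Vennekens et al.\ on splitting~\cite{VGD} and on predicate introduction~\cite{VWMD}. Recently, Kettmann et al.\ have carried splitting over to fuzzy programs~\cite{KHS}, and have reconstructed the semantics of~\cite{CLM} through a translation into a language with two kinds of negation~\cite[Section~6.2]{KSHS}. The last four works use approximation fixpoint theory, that is, least fixed points of operators on pairs of elements of a complete lattice. Our contribution is to show that an elementary form of the splitting idea, stated for partially ordered sets and with no operators, suffices for the whole translation theorem. The proof relies on no cited result.

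The paper is organized as follows. Section~\ref{sec:programs} gives the definitions and Section~\ref{sec:lemma} the lemma. Sections~\ref{sec:constraints} and~\ref{sec:normal} apply it to the two translations, which completes the proof. Section~\ref{sec:existence} is independent of that proof. It gives a counterexample to the existence result stated in~\cite{CLM} as an application, and a valid version under stronger hypotheses. Section~\ref{sec:conclusions} concludes.

\section{Extended and normal multi-adjoint logic programs}\label{sec:programs}

We recall the notions of~\cite{CLM}, writing an operation and its symbol in the same way. Throughout, $(L,\preceq)$ is a bounded lattice with bottom $\bot$ and top $\top$. We assume $\bot\neq\top$. Otherwise every program has just one interpretation, which is stable, and all the results are trivial.

The lattice carries \emph{adjoint pairs} $(\adj_i,\leftarrow_i)$. This means that each $\adj_i$ is an order-preserving binary operation with two-sided identity $\top$, and that
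\[
x\preceq (z\leftarrow_i y)\quad\text{if and only if}\quad x\adj_i y\preceq z .
\]
A \emph{negation} is an order-reversing mapping $\neg\colon L\to L$ with $\neg\bot=\top$ and $\neg\top=\bot$. It is \emph{involutive} if $\neg\neg x=x$ for all $x$. An \emph{aggregator} is an order-preserving mapping $@\colon L^n\to L$. An \emph{extended aggregator} is a mapping $@^e\colon L^n\to L$ which preserves the order in its first $m$ arguments and reverses it in the others. A semicolon separates the two groups of arguments.

\begin{definition}\label{def:program}
An \emph{EMALP} over a set $\Pi$ of propositional symbols is a finite set of rules
\begin{equation}\label{eq:rule}
r:\quad\langle l\leftarrow_i @^e[p_1,\dots,p_m;p_{m+1},\dots,p_n];\ \vartheta\rangle
\end{equation}
where $p_1,\dots,p_n\in\Pi$ are distinct and $\vartheta\in L$. Either the head $l$ belongs to $\Pi$, or $l\in L$ and $\vartheta=\top$. In the second case the rule is a \emph{constraint}.

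Given a negation $\neg$, a \emph{MANLP} is a constraint-free EMALP whose bodies have the form $@[p_1,\dots,p_m,\neg p_{m+1},\dots,\neg p_n]$, with $@$ an aggregator.
\end{definition}

An \emph{interpretation} is an element $I$ of $L^\Pi$, and we put $I(c)=c$ for $c\in L$. Interpretations and pairs are ordered componentwise. An interpretation of a disjoint union $\Pi\cup\Pi'$ is written as a pair in $L^\Pi\times L^{\Pi'}$. The expression $x=\min A$ means that $x$ belongs to $A$ and is below every element of $A$.

\begin{definition}
An interpretation $I$ \emph{satisfies} a rule $\langle l\leftarrow_i\mathcal B;\vartheta\rangle$ if $\vartheta\preceq (I(l)\leftarrow_i \hat I(\mathcal B))$, where $\hat I(\mathcal B)$ is the value of the body under $I$. It is a \emph{model} of a program if it satisfies all its rules. The \emph{reduct} of a program with respect to an interpretation $M$ results from replacing $p_{m+1},\dots,p_n$ by the constants $M(p_{m+1}),\dots,M(p_n)$ in the body of each rule~\eqref{eq:rule}. If $M$ is the least model of this reduct, then $M$ is a \emph{stable model} of the program.
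\end{definition}

We restate this definition in the notation used in the proofs. For the rule $r$ in~\eqref{eq:rule}, put
\[
b_r(I,M)=\vartheta\adj_i @^e[I(p_1),\dots,I(p_m);M(p_{m+1}),\dots,M(p_n)].
\]
This value is order-preserving in $I$ and order-reversing in $M$. For a constraint it is just the value of the reduced body. By adjointness, $I$ satisfies the reduct of $r$ with respect to $M$ if and only if
\begin{equation}\label{eq:sat}
b_r(I,M)\preceq I(l).
\end{equation}
Let $C_M$ be the set of all $I$ which fulfil~\eqref{eq:sat} for every constraint, and $S_M$ the set of all $I$ which fulfil it for every other rule. Thus
\[
M\text{ is a stable model}\quad\text{if and only if}\quad M=\min(S_M\cap C_M).
\]
Since $b_r$ is order-preserving in $I$, the set $C_M$ is downward closed. For the same reason $S_M$ is closed under binary meets: if $I,I'\in S_M$ and $r$ has head $p\in\Pi$, then $b_r(I\wedge I',M)$ is below both $I(p)$ and $I'(p)$.

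\section{Extending least elements along a mapping}\label{sec:lemma}

Both translations add a second component to the interpretations. The following observation describes the effect on least elements.

\begin{lemma}\label{lem:graph}
Let $h\colon S\to Y$ be an order-preserving mapping between partially ordered sets, and let $E$ be a set such that
\[
\{(u,h(u))\mid u\in S\}\ \subseteq\ E\ \subseteq\ \{(u,v)\in S\times Y\mid h(u)\preceq v\}.
\]
Then $(x,y)=\min E$ if and only if $x=\min S$ and $y=h(x)$.
\end{lemma}
\begin{proof}
If $(x,y)=\min E$, then $x\in S$ and $(x,y)\preceq(u,h(u))$ for all $u\in S$. Hence $x=\min S$ and $y\preceq h(x)\preceq y$. Conversely, if $x=\min S$, then $(x,h(x))\in E$ and $(x,h(x))\preceq(u,h(u))\preceq(u,v)$ for all $(u,v)\in E$.
\qed
\end{proof}

In the next two sections, $b_r$, $S_M$ and $C_M$ refer to the program which is being translated, and $E$ is the set of models of a reduct of its translation.

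\section{Removing the constraints of an EMALP}\label{sec:constraints}

For $c\in L$, define the order-preserving mapping $f_c\colon L\to L$ by $f_c(x)=\bot$ if $x\preceq c$, and $f_c(x)=\top$ otherwise. Fix any negation $\neg$, not necessarily involutive, and any order-preserving binary operation $\adj$ with two-sided identity $\top$. Note that $a\adj\bot\preceq\top\adj\bot=\bot$ for all $a\in L$.

\begin{definition}[{\cite[Definition 17]{CLM}}]\label{def:first}
Let $\Pe$ be an EMALP over $\Pi$, and let $p_\bot\notin\Pi$. The program $\Pt$ over $\Pi\cup\{p_\bot\}$ results from $\Pe$ by replacing each constraint $\langle c\leftarrow_i\mathcal B;\top\rangle$ by
\[
\langle p_\bot\leftarrow_i f_\bot(\neg p_\bot)\adj f_c(\mathcal B);\ \top\rangle .
\]
\end{definition}

The new body has the same order-preserving and order-reversing arguments as $\mathcal B$, and $p_\bot$ is one more order-reversing argument. Hence $\Pt$ is a constraint-free EMALP. The next statement combines Theorems 18 and 19 of~\cite{CLM}.

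\begin{theorem}\label{th:first}
A pair $(M,z)\in L^\Pi\times L$ is a stable model of $\Pt$ if and only if $M$ is a stable model of $\Pe$ and $z=\bot$.
\end{theorem}
\begin{proof}
Put $a=f_\bot(\neg z)$. Then $a\neq z$, because $f_\bot\circ\neg$ takes only the values $\bot$ and $\top$ and interchanges them. Let $h(I)=\bot$ if $I\in C_M$, and $h(I)=a$ otherwise. As $C_M$ is downward closed, $h$ is order-preserving.

In the reduct of $\Pt$ with respect to $(M,z)$, the rule which replaces a constraint $r$ with head $c$ holds at $(I,y)$ if and only if $a\adj f_c(b_r(I,M))\preceq y$. The left-hand side is $\bot$ if $b_r(I,M)\preceq c$, and $a$ otherwise. So the models of this reduct are the pairs $(I,y)$ with $I\in S_M$ and $h(I)\preceq y$. By Lemma~\ref{lem:graph}, $(M,z)$ is stable if and only if $M=\min S_M$ and $z=h(M)$. Since $z\neq a$, this amounts to
\[
M=\min S_M,\qquad M\in C_M,\qquad z=\bot .
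\]
The first two conditions imply $M=\min(S_M\cap C_M)$. Conversely, they follow from this equality, since for each $I\in S_M$ we then have $I\wedge M\in S_M\cap C_M$ and hence $M\preceq I$.
\qed
\end{proof}

\begin{example}\label{ex:running}
Take $L=[0,1]$ with the G\"odel pair, whose conjunctor is the minimum, and let $\Pe$ consist of
\[
\langle p\leftarrow_{\rm G}1-q^2;\,1\rangle,\qquad
\langle q\leftarrow_{\rm G}\sqrt{1-p};\,1\rangle,\qquad
\langle 3/4\leftarrow_{\rm G}p;\,1\rangle .
\]
Here $M=\min S_M$ holds exactly when $(M(p),M(q))=(1-t^2,t)$ for some $t\in[0,1]$. For $t\geq1/2$ the constraint holds, and the equation $z=h(M)$ reads $z=0$. For $t<1/2$ it reads $z=f_0(\neg z)$, which has no solution. The stable models of $\Pt$ are therefore the triples $(1-t^2,t,0)$ with $1/2\leq t\leq 1$.
\qed
\end{example}

\section{Turning a constraint-free EMALP into a MANLP}\label{sec:normal}

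Now let $\Pt$ be any constraint-free EMALP over a set $\Pi$. Let $\neg$ be an involutive negation, which may differ from the negation of Section~\ref{sec:constraints}. Denote by $\NN$ the set of symbols which occur in an order-reversing argument of some body. Since $b_r(I,M)$ depends on $M$ only through its restriction $M|_\NN$, we may also use elements of $L^\NN$ as its second argument. Negations are applied to interpretations componentwise.

\begin{definition}[{\cite[Definition 22]{CLM}}]\label{def:second}
Take a new symbol $\nt_q$ for each $q\in\NN$. The program $\PP$ consists of the rules $\langle\nt_q\leftarrow_j\neg q;\top\rangle$ for $q\in\NN$, where $\leftarrow_j$ is any of the implications, and of one rule
\begin{equation}\label{eq:newrule}
\langle l\leftarrow_i @[p_1,\dots,p_m,\nt_{p_{m+1}},\dots,\nt_{p_n}];\ \vartheta\rangle
\end{equation}
for each rule~\eqref{eq:rule} of $\Pt$, where
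\[
@[x_1,\dots,x_n]=@^e[x_1,\dots,x_m;\neg x_{m+1},\dots,\neg x_n].
\]
\end{definition}

Each $@$ is order-preserving, so $\PP$ is a MANLP. The rules~\eqref{eq:newrule} have no negated symbols and are therefore unchanged in every reduct. We write an interpretation of $\PP$ as $(M,N)\in L^\Pi\times L^\NN$, where $N(q)$ is the value of $\nt_q$. The next statement combines Theorems 23 and 24 of~\cite{CLM}.

\begin{theorem}\label{th:second}
A pair $(M,N)\in L^\Pi\times L^\NN$ is a stable model of $\PP$ if and only if $M$ is a stable model of $\Pt$ and $N=\neg M|_\NN$.
\end{theorem}
\begin{proof}
The models of the reduct of $\PP$ with respect to $(M,N)$ form the set $E$ of all pairs $(I,J)$ such that
\[
\neg M|_\NN\preceq J\qquad\text{and}\qquad b_r(I,\neg J)\preceq I(l)\ \text{ for each rule~\eqref{eq:rule} of }\Pt .
\]
Since $\neg$ is involutive, $E$ contains $(I,\neg M|_\NN)$ for every $I\in S_M$. On the other hand, if $(I,J)\in E$, then $\neg J\preceq M|_\NN$, so $b_r(I,M)\preceq b_r(I,\neg J)\preceq I(l)$ for each rule, that is, $I\in S_M$. Thus Lemma~\ref{lem:graph} applies to the constant mapping $h(I)=\neg M|_\NN$ on $S_M$. It gives that $(M,N)=\min E$ if and only if $M=\min S_M$ and $N=\neg M|_\NN$. As $\Pt$ has no constraints, this is the claim.
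\qed
\end{proof}

Applying Theorems~\ref{th:first} and~\ref{th:second} in succession gives the translation theorem.

\begin{corollary}\label{cor:main}
Let $\Pe$ be an EMALP on a bounded lattice with an involutive negation. Let $\Pt$ be obtained from $\Pe$ by Definition~\ref{def:first}, and $\PP$ from $\Pt$ by Definition~\ref{def:second}. Then restriction of interpretations is a bijection from the stable models of the MANLP $\PP$ onto those of $\Pt$, and from those of $\Pt$ onto those of $\Pe$.
\end{corollary}

Each of the two theorems also shows, under its own hypotheses, that the translated program has a stable model, or exactly one, if and only if the given program does. These are Corollaries 20 and 25 of~\cite{CLM}.

\begin{remark}\label{rem:direct}
If any equivalent MANLP will do, the symbols $\nt_q$ are unnecessary. With $@$ as in Definition~\ref{def:second}, involutivity gives
\[
@^e[p_1,\dots,p_m;p_{m+1},\dots,p_n]=@[p_1,\dots,p_m,\neg p_{m+1},\dots,\neg p_n].
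\]
Rewriting every body in this way turns $\Pt$ into a MANLP with the same reducts. Hence, given an involutive negation, Theorem~\ref{th:first} alone yields an equivalent MANLP with one new symbol and no additional rules.
\end{remark}

\section{Ensuring the existence of stable models}\label{sec:existence}

As an application of the translation, Theorem 27 of~\cite{CLM} asserts that a constraint-free EMALP has a stable model whenever $L$ is a compact convex subset of a Euclidean space, the conjunctors and extended aggregators are continuous, and $L$ has a continuous involutive negation. It is deduced from the analogous assertion for MANLPs, which is quoted from~\cite{CLM18} as Theorem~8 of~\cite{CLM}. Neither assertion holds as stated there. The example below uses the doubling rule, a known device for making a symbol two-valued in fuzzy answer set programming under \L ukasiewicz semantics (for that setting, see~\cite{BSVD}).

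\begin{example}\label{ex:counter}
On $[0,1]$, with the G\"odel pair and $\neg x=1-x$, consider the MANLP
\[
\langle p\leftarrow_{\rm G}\neg p;\,1\rangle,\qquad
\langle p\leftarrow_{\rm G}\min\{1,2p\};\,1\rangle .
\]
It meets all the hypotheses above. The second rule holds exactly when $I(p)\in\{0,1\}$, and the reduct of the first one requires $I(p)\geq 1-M(p)$. So the least model of the reduct gives $p$ the value $1$ if $M(p)<1$, and the value $0$ if $M(p)=1$. There is no stable model.
\qed
\end{example}

The translation theorem is not affected by this example. Existence can be recovered by combining two known ideas: Brouwer's fixed point theorem, used for residuated programs by Madrid and Ojeda-Aciego~\cite{MO}, and the exclusion of positive recursion, as in Fages' theorem~\cite{Fages}.

\begin{proposition}\label{prop:exist}
Let $L$ be a compact convex subset of a Euclidean space, with continuous binary join. Consider a constraint-free EMALP over a finite set $\Pi$, with continuous conjunctors and extended aggregators. Suppose that $\Pi$ can be linearly ordered so that each $b_r(I,M)$ depends on $I$ only through the symbols which strictly precede the head of $r$. Then the program has a stable model.
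\end{proposition}
\begin{proof}
Let $T(M)(p)$ be the join of the finitely many values $b_r(M,M)$ such that $r$ has head $p$, the empty join being $\bot$. Then $T$ is a continuous self-mapping of the non-empty compact convex set $L^\Pi$, so by Brouwer's theorem it has a fixed point $M$. By~\eqref{eq:sat}, $M\in S_M$. Let $I\in S_M$, and assume inductively that $M(q)\preceq I(q)$ for all $q$ preceding $p$. For each rule $r$ with head $p$ we get $b_r(M,M)=b_r(I\wedge M,M)\preceq b_r(I,M)\preceq I(p)$. Taking the join, $M(p)\preceq I(p)$. Therefore $M=\min S_M$.
\qed
\end{proof}

This covers the program to which the existence result is applied in~\cite[Example 28]{CLM}, with its symbols ordered as $s,t,q,p$.

\section{Conclusions and future work}\label{sec:conclusions}

Both halves of the translation theorem of~\cite{CLM} are applications of Lemma~\ref{lem:graph}. For constraints, the mapping $h$ records whether some constraint is violated. For order-reversing arguments, given an involutive negation, $h$ is constant. The argument never needs to know that a reduct has a least model, which is why neither the completeness of $L$ nor a fixed point theorem enters it.

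One proposal in~\cite{CLM} is to find a continuous translation of constraints and then to apply the existence theorem for continuous programs. Example~\ref{ex:counter} shows that continuity alone cannot serve this purpose. It would be useful to know which forms of positive recursion can be admitted in Proposition~\ref{prop:exist}.

\end{document}
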